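# When Is Chain-Rule Synthesis Faithful? A Stone Theorem for Synthetic Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Many generators of tabular data draw one column at a time from a locally weighted estimate of its conditional distribution. Each estimate is fitted on real rows but evaluated at synthetic ones, so consistent columns need not produce a consistent table. We determine when the synthetic law converges weakly to the true law for *every* law on $\mathbb R^D$, assuming i.i.d. rows and deterministic tuning sequences. A Gaussian-kernel chain has this property if and only if its bandwidths vanish and each covariate bandwidth dominates, up to a constant, all bandwidths used earlier. For nearest-neighbor chains the answer depends on the norm. With a common number $k\ge2$ of neighbors and $k/n\to0$, the chain in $\ell_q$ has the property if and only if $q\in\{1,\infty\}$ or $D\le3$. Thus Stone's universal consistency theorem fails for Euclidean synthesis from four columns on. The unregularized local linear chain of the federated generator FITS fails with two columns under every polynomially decaying choice of bandwidths. Trimming its weights restores universal convergence under the kernel conditions above, without an extra communication round.

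## 1 Introduction

The chain rule is a standard way to build a synthetic table. One draws the first column from its estimated marginal law, the second from its estimated conditional law given the first, and so on. This construction underlies sequential synthesis in official statistics (Reiter, 2005; Nowok et al., 2016). It is closely related to hot-deck imputation (Andridge and Little, 2010) and nearest-neighbor resampling (Lall and Sharma, 1996). Cao, Zhang and Bi (2026) recently brought it to federated learning. Their method, FITS, estimates each conditional CDF by local linear regression, with either a fixed bandwidth or a nearest-neighbor (KNN) bandwidth.

The appeal of the construction rests on the expectation that accurate conditionals give an accurate joint law. Real tables contain atoms, duplicated fields and other exact relations, and these put the expectation in doubt. Suppose that a row equals $(U,U,0)$ or $(U,V,1)$ with equal probability, where $U,V$ are independent uniform variables. Smoothing in the second step moves synthetic rows slightly off the diagonal. There, the true conditional law of the third column is a point mass at $1$. A perfect third step therefore produces a badly wrong table. The same mismatch between training and generation is familiar in imitation learning (Ross and Bagnell, 2010).

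Existing theory leaves three gaps.

(i) *Column-wise guarantees do not control the table.* Cao, Zhang and Bi prove uniform rates for each conditional CDF when the density is positive and blockwise smooth. They do not prove convergence of the generated joint law.

(ii) *Joint guarantees need regularity.* Levina and Bickel (2006) prove consistency of sequential kernel resampling under density and smoothness assumptions. Giegrich et al. (2023) adapt Stone's argument to KNN resampling of controlled trajectories, under regularity conditions on the model. Recent analyses use strictly positive conditionals (Dahal and Chattopadhyay, 2026) or add up total variation errors along the chain (Cao, Chen, Han and Xu, 2026). The last route cannot cover all laws, because no estimator is universally consistent in total variation (Devroye and Györfi, 1990).

(iii) *Distribution-free results treat a single step or a single grid.* KNN and kernel estimates are consistent for every law when the query is a real observation (Stone, 1977; Devroye and Wagner, 1980; Devroye and Krzyżak, 1989). Backhoff et al. (2022) prove consistency for every law on a cube when all steps share one partition. In that case a synthetic row never leaves the occupied cells.

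We call a generator *universally faithful* if its law converges weakly to the truth for every data distribution. Our contributions are as follows.

First, we prove a counterpart of Stone's theorem for one step of a chain with nonnegative weights. Three conditions are necessary and sufficient. The decisive one excludes *hubs*, which are rare sets of real rows that supply values to a substantial share of the synthetic rows.

Second, we characterize the universally faithful Gaussian-kernel chains. Their bandwidths must vanish and, up to constants, must not decrease along the chain. Columns therefore cannot be tuned in isolation.

Third, we characterize the universally faithful KNN chains with at least two neighbors, for a class of norms containing all weighted $\ell_q$ norms. Besides a similar ordering of the neighborhood sizes, the norm must be *polyhedral on the first $D-2$ columns*. Ordinary KNN regression is universally consistent in every finite-dimensional norm, and its classical counterexamples are infinite-dimensional (Cérou and Guyader, 2006). To our knowledge, the dependence on the norm found here is new.

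Finally, we show that the unregularized local linear correction in FITS is itself a source of inconsistency. An ordinary zero-inflated column is enough when the two bandwidths are equal. We give a repair that keeps the two-step protocol.

Section 2 fixes the setting and Section 3 defines the generators. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Setup and notation

Let $X_1,X_2,\dots$ be i.i.d. rows with law $P$ on $\mathbb R^D$, where $D\ge2$ is fixed. The generator sees the first $n$ rows. In a federated system these are the pooled rows of all clients. We impose no condition on $P$, so columns may be continuous, discrete, partly both, or functions of one another.

We write $X_{ij}$ for an entry, and $x_{<j}$ or $x_{\le j}$ for a prefix of a vector $x$. The Euclidean norm is $|\cdot|$, and $\mathbb P^*$ denotes probability conditional on the data. All tuning parameters are deterministic sequences indexed by $n$.

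Let $\widehat P_n$ be the conditional law of one synthetic row. Let $d_{BL}(P,Q)$ be the supremum of $|\int g\,dP-\int g\,dQ|$ over 1-Lipschitz functions with $|g|\le1$. This complete metric induces weak convergence. A generator is **faithful for $P$** if
$$\mathbb E\,d_{BL}(\widehat P_n,P)\to0,$$
and **universally faithful** if this holds for every $P$. A set of laws is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, residual sets are dense.

### 2.2 Donor formulation of the chain rule

A **donor chain** generates $S=(S_1,\dots,S_D)$ as follows. The first donor $I_1$ is uniform on $\{1,\dots,n\}$. For $j\ge2$, the donor $I_j$ equals $i$ with probability $W_{ji}(S_{<j})$. At every step,
$$S_j=X_{I_j,j}+b_jZ_j,$$
where $b_j\ge0$ and the $Z_j$ are independent standard normal variables. The weights $W_{ji}(s)$ are measurable and nonnegative, sum to one, and depend only on $s$ and the first $j-1$ columns of the data.

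This is exact inverse sampling from the conditional CDF estimate
$$\widehat F_j(z\mid s)=\sum_iW_{ji}(s)\,\Phi\big((z-X_{ij})/b_j\big),$$
with indicators in place of the normal CDF $\Phi$ when $b_j=0$. The central quantities are the donor probabilities
$$\pi_{ji}=\mathbb P^*(I_j=i).$$
They depend only on the first $j-1$ columns. For this reason, reusing the same rows at every step requires no sample splitting in the analysis.

## 3 The Generators

### 3.1 Fixed-bandwidth scheme

The **Gaussian chain** has bandwidths $h_2,\dots,h_D>0$ and weights proportional to
$$\varpi_{ji}(s)=\exp\{-|X_{i,<j}-s|^2/(2h_j^2)\}.$$
In the notation of FITS, $h_j$ is $w_x$ and $b_j$ is $w_z$.

More generally, a donor chain is of **Gaussian type** if its weights are proportional to numbers $\varpi_{ji}(s)$ satisfying, for a constant $A\ge2$,
$$A^{-1}e^{-A|X_{i,<j}-s|^2/h_j^2}\le\varpi_{ji}(s)\le Ae^{-|X_{i,<j}-s|^2/(Ah_j^2)}.\tag{1}$$
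This allows client-specific bandwidths with bounded ratios. It also allows category penalties that are bounded away from zero.

### 3.2 KNN scheme

A **chain norm** is a sequence of norms on $\mathbb R^1,\mathbb R^2,\dots$ such that $\|(v,0)\|=\|v\|$ and
$$\|v\|\le\|v'\|,\quad |t|\le|t'|\quad\Longrightarrow\quad\|(v,t)\|\le\|(v',t')\|.\tag{2}$$
Every weighted $\ell_q$ norm is a chain norm. A norm is *polyhedral* if it is the maximum of finitely many linear functionals. This is automatic on $\mathbb R^0$ and $\mathbb R^1$.

The **KNN chain** has $b_j=0$ and draws $I_j$ uniformly from the $k_j\le n$ rows whose prefixes are nearest to $S_{<j}$. Rows tied at the $k_j$-th distance share the remaining weight equally. We assume $k_j\ge2$. Taking every $k_j=1$ would simply resample whole real rows. This scheme is the pooled, local constant counterpart of the KNN scheme in FITS.

### 3.3 Local linear scheme and trimming

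For the Gaussian numbers $\varpi_{ji}(s)$, put
$$U_i=\binom{1}{X_{i,<j}-s},\qquad \mathbf q=\Big(\sum_i\varpi_{ji}U_iU_i^\top\Big)^{-1}e_1 .$$
The **local linear chain** replaces $W_{ji}$ in $\widehat F_j$ by the signed weights $\varpi_{ji}\mathbf q^\top U_i$. It then converts $\widehat F_j$ into a CDF by any rule that leaves CDFs unchanged. Any convention may be used when the matrix is singular. This is FITS with Gaussian kernels, common bandwidths across clients, no ridge term and exact inversion.

The **trimmed chain** is the donor chain with weights proportional to
$$\varpi_{ji}\cdot\operatorname{clip}_{[1/A,\,A]}\big(\Sigma\,\mathbf q^\top U_i\big),\qquad \Sigma=\sum_l\varpi_{jl}.\tag{3}$$
Trimming local linear weights is an idea of Stone (1977). It fits the two-step protocol of FITS: the server broadcasts $\Sigma\mathbf q$ in place of $\mathbf q$, and each client appends its total weight to its second upload.

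## 4 Theoretical Analysis

### 4.1 A criterion for one step

**Theorem 4.1 (Stone theorem for chains).** Fix $j\ge2$ and a law $\mu$ on $\mathbb R^{j-1}$. Suppose that the first $j-1$ steps of a donor chain are faithful for $\mu$, and that $b_j\to0$. Then its first $j$ steps are faithful for every law on $\mathbb R^j$ with marginal $\mu$ if and only if the following conditions hold.

- **(L) Locality.** $|S_{<j}-X_{I_j,<j}|\to0$ in probability.
- **(H) No hubs.** For every $\varepsilon>0$ there is $\delta>0$ such that $\limsup_n\mathbb P(X_{I_j,<j}\in H)\le\varepsilon$ for every Borel set $H$ with $\mu(H)<\delta$.
- **(N) Negligibility.** $\max_i\pi_{ji}\to0$ in probability.

**Corollary 4.1 (Almost sure convergence).** Suppose that every $b_j\to0$ and that, for each $j\ge2$:

1. $\mathbb P^*(|S_{<j}-X_{I_j,<j}|>\delta)\to0$ almost surely for every $\delta>0$;
2. for every $\varepsilon>0$ there is $C$ such that $\sum_i(\pi_{ji}-C/n)_+\le\varepsilon$ for all $n$ and all data sets.

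Then $d_{BL}(\widehat P_n,P)\to0$ almost surely.

The proofs, in Appendix B, follow Stone's method. The main difficulty is to verify (H). Classical covering arguments use the symmetry between the query and the observations, and a synthetic query has no such symmetry.

### 4.2 Kernel chains

**Theorem 4.2 (Bandwidth ordering).** The Gaussian chain is universally faithful if and only if
$$h_D\to0,\qquad b_D\to0,\qquad b_j=O(h_{j+1})\ \ (1\le j<D),\qquad h_j=O(h_{j+1})\ \ (2\le j<D).\tag{4}$$
Under (4), every chain of Gaussian type satisfies $d_{BL}(\widehat P_n,P)\to0$ almost surely for every $P$.

In words, no step may look at the prefix on a finer scale than the one on which earlier steps have perturbed it. No condition such as $nh_j^{j-1}\to\infty$ is needed. The proof is in Appendix C.

### 4.3 Nearest-neighbor chains

The following is our main result.

**Theorem 4.3 (Polyhedral dichotomy).** Consider the KNN chain in a chain norm, with all $k_j\ge2$. It is universally faithful if and only if

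1. $k_D/n\to0$;
2. $k_j=O(k_{j+1})$ for $2\le j<D$;
3. the norm on $\mathbb R^{D-2}$ is polyhedral.

In that case $d_{BL}(\widehat P_n,P)\to0$ almost surely for every $P$. If conditions 1 and 2 hold but condition 3 fails, the chain is unfaithful for a residual set of laws.

**Corollary 4.2.** Let $k_2=\dots=k_D=k\ge2$ and $k/n\to0$. The KNN chain in $\ell_q$ is universally faithful if and only if $q\in\{1,\infty\}$ or $D\le3$.

When also $k\to\infty$, each conditional estimate is universally consistent in every norm by Stone's theorem. The failure arises only when the estimates are composed.

The positive half of Theorem 4.3 rests on a deterministic bound.

**Proposition 4.1 (No row is overused).** Suppose that condition 3 holds, and that $k_i\le Ak_j$ whenever $i\le j$. There is a constant $C$, depending only on $A$, $D$ and the norm, such that $\pi_{ji}\le C/n$ for every data set and all $i,j$.

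Here is the idea. If one row were overused, we could find many runs of the chain that select it while avoiding one another's donors. Avoidance bounds the search radius of one run by the length of a path through the other runs. In a polyhedral norm, a Ramsey argument finds a path on which the triangle inequality is an equality. That path is too short to reach the overused row. In other norms, a spiral of shrinking clusters defeats the argument and creates a hub. Appendix D gives both halves.

### 4.4 Local linear chains

**Theorem 4.4 (Failure of the local linear correction).** Consider the local linear chain with $D=2$ and $h_2,b_1,b_2\to0$.

(a) Let the first column be $0$ with probability $1/2$ and uniform on $(0,1)$ otherwise. Let the second column indicate that the first is positive. If $b_1=h_2$ and $nh_2\to\infty$, then
$$\liminf_n\mathbb E\,\widehat P_n(V)>0.08$$
for every neighborhood $V$ of the point $(0,1)$, although $P$ gives this point no mass.

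(b) If $b_1>0$ and $h_2^2\log(1/b_1)\to0$, the chain is not universally faithful. This covers all polynomially decaying bandwidths.

The proof is in Appendix E. These laws have atoms, so they do not contradict the theorems of Cao, Zhang and Bi. However, zero-inflated columns occur in their experiments, for example capital gain in the Adult data.

The weights (3) satisfy (1), so Theorem 4.2 supplies the repair.

**Corollary 4.3.** Under (4), the trimmed chain converges almost surely for every $P$. This includes Scott's rule $h_j=n^{-1/(j+3)}$ with all $b_j=O(n^{-1/5})$.

**Remark (Mixed-type data).** Categorical columns may first be continualized as in FITS. The decoding map, extended by assigning values outside the support to the nearest category, is almost everywhere continuous under the continualized law. The positive results therefore carry over to the decoded table.

## 5 Conclusion

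Faithfulness of a chain-rule generator depends on how its steps fit together. For the kernel and KNN schemes studied here, the smoothing scale must not decrease along the chain by more than a constant factor. KNN schemes also need a polyhedral norm on all but the last two columns. Local linear weights can destroy faithfulness, and trimming restores it under the kernel conditions.

The results concern weak convergence with fixed $D$, and give neither rates nor privacy guarantees. The Euclidean counterexamples come from a category argument, and we do not claim that they have densities. It remains open to characterize data-driven tuning and response-dependent weights, such as those of tree-based synthesizers.

## Appendix A. Useful tools

The first lemma combines Stone's covering by cones with Seidenberg's (1959) labeling argument.

**Lemma A.1 (Straight paths).** Let $j\ge1$, and suppose that a chain norm is polyhedral on $\mathbb R^{j-1}$. There is $N$ such that every list of $N$ nonzero vectors in $\mathbb R^j$ has entries $y^0,\dots,y^j$, at distinct positions, satisfying
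$$\sum_{a=0}^{j-1}\|(y^a-y^{a+1})_{<j}\|\le\|(y^0-y^j)_{<j}\|,\qquad |y^0_j-y^1_j|\le|y^0_j-y^j_j|,\qquad\|y^0-y^j\|<\|y^0\|.$$

*Proof.* Write the norm on $\mathbb R^{j-1}$ as the maximum of a finite set $\Psi$ of linear functionals. Cover the unit sphere of $\mathbb R^j$ by $\gamma$ sets of diameter less than one. Take $N=\gamma j^{2|\Psi|}+1$.

More than $j^{2|\Psi|}$ entries have their directions in one covering set. Order these entries by nonincreasing norm. If $y$ precedes $y'$, then
$$\|y-y'\|\le\|y\|-\|y'\|+\|y'\|\,\Big\|\frac{y}{\|y\|}-\frac{y'}{\|y'\|}\Big\|<\|y\|.\tag{5}$$
Color this pair by a functional $\varphi\in\Psi$ that attains $\|(y-y')_{<j}\|$, together with whether $y_j-y'_j\ge0$.

Label each entry by recording, for each color, the length of the longest increasing path of that color ending there. Two entries have different labels, since the edge between them extends a path ending at the earlier one. Hence some length is at least $j$, which gives a path $y^0,\dots,y^j$ of one color.

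Along this path, the sum in the statement telescopes to $\varphi((y^0-y^j)_{<j})$. The last coordinates are monotone. The third inequality is (5). ∎

**Lemma A.2 (Spirals).** Suppose that a norm on $\mathbb R^m$ is not polyhedral. For every $T$ there are points $y_1,\dots,y_T,d_1,\dots,d_T$, with distinct nonzero first coordinates, such that for all $i\ne l$,
$$\|y_l-d_l\|<\|y_l\|<\|y_l-d_i\|,\qquad\|y_l-d_l\|<\|y_l-y_i\|.\tag{6}$$

*Proof.* The norm is differentiable on a dense set. Its gradient $\varphi$ at a point $u$ has dual norm one and satisfies $\varphi(u)=\|u\|$. There are infinitely many gradients, since otherwise the norm would be their maximum.

Choose distinct gradients $\varphi_1,\dots,\varphi_T$, at unit vectors $u_1,\dots,u_T$, close to an accumulation point. Then some vector $e$ has $\varphi_l(e)>0$ for all $l$. The functionals $\varphi_l/\varphi_l(e)$ are distinct and lie in the hyperplane $\{\varphi:\varphi(e)=1\}$. Number them by nondecreasing Euclidean length, so that none lies in the convex hull of its predecessors. Strict separation within this hyperplane gives vectors $v_l$ with
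$$\varphi_l(v_l)>0>\varphi_i(v_l)\qquad(i<l).$$

By differentiability, there is $\varepsilon>0$ with $\|u_l-\varepsilon v_l\|<1$ for all $l$. Set $y_l=\delta^lu_l$ and $d_l=\delta^l\varepsilon v_l$, and let $\delta\to0$.

For $i<l$, both $\delta^{-l}\|y_l-y_i\|$ and $\delta^{-l}\|y_l-d_i\|$ tend to infinity. For $i>l$, we have $\delta^{-l}\|y_l-y_i\|\to1$ and
$$\|y_l-d_i\|\ge\varphi_l(y_l)-\varphi_l(d_i)>\|y_l\|.$$
Thus (6) holds for small $\delta$. The inequalities are strict, so a small perturbation makes the first coordinates distinct and nonzero. ∎

The last tool turns examples that depend on $n$ into one fixed law. Let $P_0$ be finitely supported, with atoms whose first coordinates are distinct. Choose $z^*$ at distance at least $2$ from their last coordinates, and put
$$g(x)=(1-|x_D-z^*|)_+.$$
An **$\eta$-trap** for $P_0$ is a finitely supported law obtained by two changes. First, the mass of $P_0$ is split and moved by at most $\eta$ in the first $D-1$ coordinates. Second, the last coordinate is reset to $z^*$ on atoms of total mass $\eta$, called hubs.

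**Lemma A.3 (Traps).** Suppose that $c>0$ has the following property. For every such $P_0$ and every $\eta\in(0,1/4)$, there are infinitely many $n$ for which some $\eta$-trap has a neighborhood of laws under which $\mathbb E\int g\,d\widehat P_n\ge c$. Then the generator is unfaithful for a residual set of laws.

*Proof.* An $\eta$-trap $P$ satisfies $d_{BL}(P,P_0)\le3\eta$ and $\int g\,dP=\eta$. If $\eta<c/4$, every law $P'$ sufficiently near $P$ therefore has $\mathbb E\,d_{BL}(\widehat P_n,P')>c/2$.

The laws $P_0$ are dense. Hence, for each $N$, the laws with error above $c/2$ at some $n\ge N$ contain a dense open set. Intersect these sets over $N$. ∎

## Appendix B. Proofs of Theorem 4.1 and Corollary 4.1

Write $x_i=X_{i,<j}$ and $\pi_i=\pi_{ji}$.

**Sufficiency.** It is enough to treat products $f(s)g(z)$ of compactly supported Lipschitz functions bounded by one. Countably many such products determine weak convergence to a probability law.

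Let $m(x)=\mathbb E[g(X_{1j})\mid x_1=x]$. Lusin's theorem gives a compactly supported continuous $\tilde m$, bounded by one, that equals $m$ outside a Borel set $H$ of arbitrarily small $\mu$-measure. Consider
$$A_1=\mathbb E^*[f(S_{<j})g(S_j)],\qquad A_2=\sum_i\pi_if(x_i)g(X_{ij}),\qquad A_3=\sum_i\pi_i(fm)(x_i),$$
$$A_4=\sum_i\pi_i(f\tilde m)(x_i),\qquad A_5=\mathbb E^*[(f\tilde m)(S_{<j})].$$

By (L), uniform continuity and $b_j\to0$, both $A_1-A_2$ and $A_4-A_5$ tend to zero in $L^1$.

Given the first $j-1$ columns, the $\pi_i$ are fixed, and $A_2-A_3$ is a sum of independent centered terms. Hence, by (N),
$$\mathbb E(A_2-A_3)^2\le\mathbb E\sum_i\pi_i^2\le\mathbb E\max_i\pi_i\to0.$$

Next, $\mathbb E|A_3-A_4|\le2\,\mathbb P(x_{I_j}\in H)$, whose upper limit is as small as we wish by (H). Finally, faithfulness of the earlier steps gives $A_5\to\int f\tilde m\,d\mu$. This limit is within $2\mu(H)$ of $\int fg\,dP$.

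**Necessity.** The three conditions do not involve column $j$, so we may choose that column freely.

Let it first be a copy of column $l<j$. Faithfulness forces $S_j-S_l\to0$ in probability, which gives (L) one coordinate at a time.

Let it next be the indicator of $H$. Faithfulness forces $\mathbb P(x_{I_j}\in H)\to\mu(H)$, which gives (H).

Let it finally be an independent fair coin. Then $\sum_i\pi_iX_{ij}\to1/2$ in $L^2$. The mean squared error is $\frac14\mathbb E\sum_i\pi_i^2$, which gives (N). ∎

**Proof of Corollary 4.1.** The first column converges almost surely by the Glivenko–Cantelli theorem. Proceed by induction, using the same decomposition. Assumption 1 handles $A_1-A_2$ and $A_4-A_5$.

Replacing $\pi_i$ by $\min(\pi_i,C/n)$ changes $A_2-A_3$ by at most $2\varepsilon$. The resulting sum tends to zero almost surely, by the conditional Hoeffding inequality and the Borel–Cantelli lemma. Also,
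$$|A_3-A_4|\le2\varepsilon+\frac{2C}{n}\sum_i\mathbf 1\{x_i\in H\}.$$
Choose $\mu(H)\le\varepsilon/\max(C,1)$ and apply the strong law. Then let $\varepsilon\to0$ along a sequence. ∎

## Appendix C. Proof of Theorem 4.2

### C.1 Sufficiency

Assume (1) and (4). We show that for every $j$ and $\varepsilon>0$ there is $C$, independent of $n$ and the data, such that
$$\sum_i(\pi_{ji}-C/n)_+\le\varepsilon,\qquad\mathbb P^*\big(|S_{<j}-X_{I_j,<j}|>Ch_j\big)\le\varepsilon.\tag{7}$$
Corollary 4.1 then applies. For $j=1$ the first claim is immediate and the second is vacuous.

Assume (7) for some $j<D$, and put $h=h_{j+1}$ and $x_i=X_{i,\le j}$. By (4), there is a constant $t$ with
$$\mathbb P^*(|S_{\le j}-x_{I_j}|>th)\le2\varepsilon.$$
Discard the runs in this event. Using an auxiliary coin, also discard a run with probability $(1-C/(n\pi_{j,I_j}))_+$. The surviving event $G$ satisfies
$$\mathbb P^*(G^c)\le3\varepsilon,\qquad\mathbb P^*(G,\,I_j=i)\le C/n.$$

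Partition $\mathbb R^j$ into cubes $Q$ of side $h$, and let $n_Q$ count the $x_i$ in $Q$. The event $G\cap\{x_{I_j}\in Q\}$ has probability at most $Cn_Q/n$. On this event, all $n_Q$ points lie within $(t+\sqrt j)h$ of the query. Hence (1) gives
$$W_{j+1,i}(S_{\le j})\le\frac{C'\omega(Q,i)}{n_Q},\qquad\omega(Q,i)=\exp\Big\{-\frac1A\Big(\frac{\operatorname{dist}(x_i,Q)}h-t\Big)_+^2\Big\},$$
where $C'=A^2e^{A(t+\sqrt j)^2}$.

The factors $n_Q$ cancel. For every $u\ge0$,
$$\mathbb P^*\big(G,\ I_{j+1}=i,\ |S_{\le j}-x_i|\ge uh\big)\le\frac{CC'}n\sum_{Q:\ \operatorname{dist}(x_i,Q)\ge(u-t-\sqrt j)h}\omega(Q,i)\le\frac{\rho(u)}n.$$
Here $\rho$ bounds the tail of a Gaussian lattice sum. It is finite, independent of $n$ and the data, and tends to zero as $u\to\infty$.

Taking $u=0$ proves the first claim of (7) for $j+1$, with $3\varepsilon$. Summing over $i$ and taking $u$ large proves the second, with $4\varepsilon$. ∎

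### C.2 Necessity

The law $P=\delta_0$ forces every $b_j\to0$.

We may restrict attention to consecutive columns by setting all other columns to zero. Earlier zero columns contribute a common factor to the Gaussian weights, so the first active donor is uniform.

Let column $j-1$ be uniform on $[0,1]$, and let column $j$ be a copy of it. If $h_j$ stays away from zero along a subsequence, the weights at bounded queries are comparable to $1/n$. Then $S_j-S_{j-1}$ does not tend to zero. Thus every $h_j\to0$.

For the remaining conditions we use Lemma A.3. At fixed $n$, $\int g\,d\widehat P_n$ is a bounded continuous function of the data. Its expectation is therefore continuous in $P$, and it suffices to bound it below at the trap itself. In both traps below, empirical frequencies converge to the masses, and distinct atoms of $P_0$ have asymptotically no influence on one another.

*Suppose that $b_j/h_{j+1}\to\infty$ along a subsequence.* Relabel the active columns as $1,2$. From each atom $(x_1,x_2)$ of $P_0$, move a fraction $\eta$ to the hub $(x_1+b_1,z^*)$.

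With probability bounded below by an absolute constant, the first donor is not a hub and $Z_1\in[1,2]$. The squared distance to the hub is then smaller than that to the original atom by at least $b_1^2$. The total weight of the hub tends to one, so Lemma A.3 applies.

*Suppose that all conditions on the $b_j$ hold, but $h_j/h_{j+1}\to\infty$ along a subsequence.* Relabel the active columns as $1,2,3$. Split each atom among the offsets
$$(0,0),\qquad(h_2,h_2),\qquad(0,h_2),$$
in proportions $(1-\eta)/2$, $(1-\eta)/2$ and $\eta$. The third point is the hub.

Consider the event that $I_1$ has the first offset, $I_2$ has the second offset of the same atom, and $|b_1Z_1|,|b_2Z_2|\le h_2/4$. Since $b_1,b_2=O(h_2)$ along the subsequence, its probability is eventually bounded below by a constant independent of $P_0$ and $\eta$.

On this event, the squared distance from $S_{\le2}$ to the hub is at most $h_2^2/8$. To the other two points it is at least $9h_2^2/16$. Since $h_3=o(h_2)$, the weight of the hub tends to one. Lemma A.3 applies again. ∎

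## Appendix D. Proofs for nearest-neighbor chains

For $m\ge1$, let $r_m(s)$ be the distance from $s_{\le m}$ to its $k_{m+1}$-th nearest data prefix, and put $r_0=0$. The set
$$O_m(s)=\{l:\|X_{l,\le m}-s_{\le m}\|<r_m(s)\}$$
has fewer than $k_{m+1}$ elements. Since $S_m=X_{I_m,m}$,
$$\|S_{\le m}-X_{I_m,\le m}\|=\|S_{<m}-X_{I_m,<m}\|\le r_{m-1}(S).\tag{8}$$

### D.1 Proof of Proposition 4.1

Fix the data. Suppose that $\max_l\pi_{ml}\le C_m/n$ for all $m\le j$, where $j<D$. This holds for $j=1$ with $C_1=1$. Fix a row $i$, and put $x=X_{i,\le j}$. We bound $\pi_{j+1,i}$ by treating two kinds of query.

**Queries equal to $x$.** Let $T_m$ count the rows with prefix $x_{\le m}$, and let $\bar k_m=\max(1,k_2,\dots,k_m)$. We claim that
$$\mathbb P^*(S_{\le m}=x_{\le m})\le\max(T_m,\bar k_m)/n.$$
This is clear for $m=1$. If $T_{m-1}<\bar k_m$, it follows from the bound for $m-1$. Otherwise, the query $x_{<m}$ has probability at most $T_{m-1}/n$, and its donor is uniform on the $T_{m-1}$ tied rows. The probability is then at most $T_m/n$.

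At the query $x$, row $i$ has weight $1/\max(T_j,k_{j+1})$. These queries therefore contribute at most $A/n$.

**Other queries.** Let $p$ be the $\mathbb P^*$-probability of
$$E=\{0<\|S_{\le j}-x\|\le r_j(S)\}.$$
These queries contribute at most $p/k_{j+1}$. With $N$ from Lemma A.1, we show that
$$p\le\frac{N^2}n\sum_{m\le j}k_{m+1}C_m.\tag{9}$$

Suppose otherwise. Draw $N$ independent runs $(S^a,I^a)$ of the first $j$ steps, each conditioned on $E$. For $a\ne b$, the probability that $I^b_m\in O_m(S^a)$ is at most $k_{m+1}C_m/(np)$. By a union bound, some realization has none of these events. For that realization,
$$r_m(S^a)\le\|S^a_{\le m}-X_{I^b_m,\le m}\|\qquad(a\ne b,\ m\le j).\tag{10}$$

The norm on $\mathbb R^{j-1}$ is polyhedral, being a restriction of the norm on $\mathbb R^{D-2}$. Apply Lemma A.1 to the vectors $y^a=S^a_{\le j}-x$, and number the selected runs $0,\dots,j$. For $m<j$, (8) and (10) give
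$$r_m(S^a)\le\|(y^a-y^{a+1})_{<j}\|+r_{m-1}(S^{a+1}).$$
Iterating,
$$r_{j-1}(S^1)\le\sum_{a=1}^{j-1}\|(y^a-y^{a+1})_{<j}\|.$$

Now put $v=S^0_{\le j}-X_{I^1_j,\le j}$. By (8) and Lemma A.1,
$$\|v_{<j}\|\le\|(y^0-y^1)_{<j}\|+r_{j-1}(S^1)\le\|(y^0-y^j)_{<j}\|,\qquad |v_j|=|y^0_j-y^1_j|\le|y^0_j-y^j_j|.$$
Using (10) and (2),
$$r_j(S^0)\le\|v\|\le\|y^0-y^j\|<\|y^0\|.$$
This contradicts $E$ and proves (9). We may therefore take $C_{j+1}=A+AN^2\sum_{m\le j}C_m$. ∎

### D.2 Sufficiency in Theorem 4.3

Proposition 4.1 gives assumption 2 of Corollary 4.1. For assumption 1, the function $r_j$ is 1-Lipschitz, so (8) gives
$$r_j(S)\le r_{j-1}(S)+r_j(X_{I_j}).$$

Cover a compact set $K\subset\mathbb R^j$ by $J$ sets of diameter at most $\delta$. If such a set contains at least $k_{j+1}$ data prefixes, each of them has $r_j\le\delta$. Hence
$$\mathbb P^*\big(r_j(X_{I_j})>\delta\big)\le\frac Cn\Big(Jk_{j+1}+\#\{i:X_{i,\le j}\notin K\}\Big).$$
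Conditions 1 and 2 give $k_{j+1}/n\to0$. Apply the strong law and enlarge $K$. Induction on $j$ then proves assumption 1. ∎

### D.3 Necessity of conditions 1 and 2

We can again pad with zero columns. Equal sharing of ties makes the first active donor uniform, and the induced norms on the active columns form a chain norm.

Let column $j-1$ be uniform on $[0,1]$, and let column $j$ be a copy of it. Suppose that $k_j\ge\delta n$ along a subsequence. With probability tending to one, every interval of length $\delta/4$ contains at most $\delta n/2$ rows. Then $\mathbb P^*(|S_j-S_{j-1}|>\delta/8)\ge1/2$. So universal faithfulness requires $k_j/n\to0$ for every $j$, which we assume from now on.

The next two traps are built from a finite pattern of points, called centers. Near each atom of $P_0$, place copies of the pattern along the first axis, with gaps much larger than its diameter. Divide the mass of the atom equally among the copies. Then shrink the whole arrangement toward the atom.

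Our bounds use only the row counts at the centers and strict inequalities between distances. They remain valid when the rows lie in sufficiently small disjoint open balls around the centers, and $g\ge1/2$ on the hub balls. At fixed $n$, the probability of each allocation of the rows to these balls is lower semicontinuous in $P$. A lower bound on the probability that the last donor is a hub thus gives the neighborhood required by Lemma A.3, at the cost of a factor of four.

Suppose that condition 2 fails. Relabel three consecutive columns so that $k_2/k_3\to\infty$ along a subsequence. Use the pattern
$$(0,0),\qquad(1,1),\qquad(0,1),$$
with proportions $(1-\eta)/2$, $(1-\eta)/2$ and $\eta$. The third point is the hub. Choose the numbers of copies so that each copy has expected row count in $[k_2/4,k_2/2]$. There are then at least $2n/k_2$ copies.

With probability tending to one, a given copy has at most $k_2$ rows, at least $k_2/12$ at each of its first two centers, and at least $k_3$ at its hub. On this event:

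- the first donor is at $(0,0)$ with probability at least $k_2/(12n)$;
- the second donor is then at $(1,1)$ with probability at least $1/12$;
- the resulting query is at $(0,1)$, so the third donor is a hub.

Summing over copies, the last donor is a hub with probability at least $1/72-o(1)$. Lemma A.3 applies. ∎

### D.4 Necessity of condition 3

Assume conditions 1 and 2, with $k_i\le Ak_j$ for $i\le j$. Suppose that the norm on $\mathbb R^m$ is not polyhedral, where $m=D-2$. Put
$$\kappa=\min(k_{D-1},k_D)\ge2,\qquad T=\big\lceil16k_D/(\eta\kappa)\big\rceil.$$
Note that $k_i\le A\kappa$ for all $i\le D-1$.

**The pattern.** Take the points of Lemma A.2, and choose $\Lambda$ with $\|(0,\Lambda)\|>\max_l\|y_l\|$. The centers in $\mathbb R^{m+1}$ are
$$Y_l=(y_l,\Lambda),\qquad\Delta_l=(d_l,0)\qquad(1\le l\le T),$$
together with a hub at the origin. The hub has proportion $\eta$, and every other center has proportion $(1-\eta)/(2T)$. By (2), (6) and the distinct first coordinates, the following orderings are strict.

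1. In the first $i$ coordinates, for each $1\le i\le m$, the center nearest to $(y_l)_{\le i}$ is $Y_l$.
2. In the first $m$ coordinates, the second nearest is $\Delta_l$.
3. In all $m+1$ coordinates, the center nearest to $(y_l,0)$ is $\Delta_l$, and the second nearest is the hub.

**The counts.** Since $T\kappa=o(n)$, we can choose the numbers of copies so that each non-hub center has expected row count in $[\kappa/8,\kappa/4]$. Each hub then has expected count at least $4k_D$. There are at least $n/\kappa$ pairs $(Y_l,\Delta_l)$ over all copies.

Call a pair *good* if both of its counts lie in $[\kappa/16,\kappa/2]$ and the hub of its copy has at least $k_D$ rows. For large $n$, the first requirement has probability at least an absolute constant $c_0>0$. This follows from Chebyshev's inequality for large $\kappa$, and from the Poisson limit for the finitely many remaining values of $\kappa$.

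Given two such counts, the hub count is binomial with mean at least $3k_D\ge6$. By Chebyshev's inequality it reaches $k_D$ with probability at least $1/2$. Each pair is therefore good with probability at least $c_0/2$.

**The run.** Fix a good pair. The first donor is at $Y_l$ with probability at least $\kappa/(16n)$. By ordering 1, each of the donors $I_2,\dots,I_m$ stays at $Y_l$ with conditional probability at least $1/(16A)$.

By ordering 2, and since the pair has at most $\kappa\le k_{D-1}$ rows, $I_{D-1}$ is then at $\Delta_l$ with probability at least $1/(16A)$. The query is now $(y_l,0)$. By ordering 3, the rows at $\Delta_l$ take at most half of the final weight, and the hub takes the rest.

Summing over pairs, the last donor is a hub with probability at least
$$\frac n\kappa\cdot\frac{c_0}2\cdot\frac\kappa{16n}\cdot(16A)^{-(D-2)}\cdot\frac12=\frac{c_0}{64}\,(16A)^{-(D-2)}.$$
This constant does not depend on $P_0$, $\eta$ or $n$. By Lemma A.3, the chain is unfaithful for a residual set of laws on $\mathbb R^D$. This completes the proof of Theorem 4.3. ∎

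Corollary 4.2 follows because, for $m\ge2$, the $\ell_q$ norm on $\mathbb R^m$ is polyhedral exactly when $q\in\{1,\infty\}$.

## Appendix E. Proof of Theorem 4.4

Write $h=h_2$. In both parts the second column indicates that the first is positive. Let $\hat m(s)$ be its local linear fit at $s$. The signed weights sum to one, so
$$\widehat F_2(y\mid s)=(1-\hat m(s))\,\Phi(y/b_2)+\hat m(s)\,\Phi\big((y-1)/b_2\big).$$
When $\hat m(s)\in[0,1]$, this is already a CDF and post-processing leaves it unchanged. We use only such queries.

**Part (a).** With probability tending to $1/2$, the first donor is zero and $S_1=hZ_1$. Fix $Z_1=z>0$, and put $t_i=X_{i1}/h$. Let $M_*$ be the total kernel weight of the zero rows, and define
$$M_r=\sum_{t_i>0}t_i^re^{-(t_i-z)^2/2},\qquad\mu_r=\int_0^\infty t^re^{-(t-z)^2/2}\,dt.$$
Chebyshev's inequality gives $2M_r/(nh)\to\mu_r$ in probability for $r=0,1,2$. Also $M_*/(nh)\to\infty$ in probability.

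The fitted line $\alpha+\beta t$ solves
$$(M_*+M_0)\alpha+M_1\beta=M_0,\qquad M_1\alpha+M_2\beta=M_1.$$
Hence $\alpha\to0$ and $\beta\to\mu_1/\mu_2$. Direct integration gives $\mu_1=z\mu_0+e^{-z^2/2}$, and integration by parts gives $\mu_2=z\mu_1+\mu_0$. Thus, in probability,
$$\hat m(hz)\to\frac{z\mu_1}{z\mu_1+\mu_0}\in\Big(\frac{z^2}{1+z^2},\,1\Big).$$
By Fatou's lemma,
$$\liminf_n\mathbb E\,\widehat P_n(V)\ge\frac12\int_0^\infty\frac{z^2}{1+z^2}\,d\Phi(z)=\frac14\Big(1-\sqrt{2\pi e}\,\big(1-\Phi(1)\big)\Big)>0.08 .$$

**Part (b).** Set $p_1=1/8$ and $\delta_0=1$. Given $p_l$ and $\delta_{l-1}$, choose $n_l$ larger than all earlier choices so that, with $\delta_l=b_1(n_l)$ and $h=h_2(n_l)$,
$$n_lp_l\ge l,\qquad\delta_l\le\frac{\delta_{l-1}}2,\qquad\frac1{p_l\delta_l^2}\exp\Big\{-\frac{\delta_{l-1}^2/4-\delta_l^2}{2h^2}\Big\}\le\frac1l.\tag{11}$$
This is possible because $b_1\to0$, $h\to0$ and $h^2\log(1/b_1)\to0$. Then set $p_{l+1}=\min\{p_l/2,\ 1/(ln_l)\}$.

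Let the first column equal $\delta_l$ with probability $p_l$ for each $l\ge1$, and zero otherwise. Take $n=n_l$. With probability tending to one, the sample has at least $n/2$ zeros, at least $np_l/2$ copies of $\delta_l$, and no $\delta_i$ with $i>l$.

Consider a query $\delta_lz$ with $z\in[1/3,2/3]$, and use the coordinate $t=x/\delta_l$. The rows at $t=0$ and the rows at $t=1$ each have total weight at least $(np_l/2)e^{-\delta_l^2/(2h^2)}$. The line $t\mapsto t$ fits these rows exactly. Its weighted squared error on all other rows is at most $n\delta_l^{-2}e^{-\delta_{l-1}^2/(8h^2)}$.

By (11), the least squares line therefore has squared residual at most $2/l$ at both $t=0$ and $t=1$. Hence $\hat m(\delta_lz)\to z$ uniformly on $[1/3,2/3]$. For every neighborhood $V$ of $(0,1)$,
$$\liminf_l\mathbb E\,\widehat P_{n_l}(V)\ge\frac16\,\mathbb P(1/3\le Z_1\le2/3)>0.$$
The true law gives the point $(0,1)$ no mass, so the chain is not faithful. ∎
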